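\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Sat}{\operatorname{Sat}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the complexity of cleaning data-graphs\\ under independent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
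Graph databases are rarely free of errors, and a principled way to remove them is to look for the clean data-graph that is most probable given the observed one. Abriola et al.\ showed that the associated decision problem is NP-complete for a fixed model with an efficiently computable posterior, by a reduction with a gap of two. We strengthen this theorem for observers that corrupt $N$ binary features of the graph (edges, edge labels or data values) independently at fixed rational rates. We consider models whose prior and normalizing constant are computable in polynomial time, over alphabets with at least two data values, and at least two labels if labels are corrupted.

We construct a fixed prior such that, under every one-sided noise, all posterior marginals are computable in polynomial time and yet, for every $0<\varepsilon<1$, it is NP-hard to tell whether the best candidate has posterior probability above $2^{-N^{\varepsilon}}$ or below $2^{-(1-\varepsilon)N}$. An approximation factor of $2^N$ is achievable in this model, so the exponent is optimal. A second prior gives NP-completeness, with a gap of $2^{N/150}$, for every such observer except the two noiseless ones. Finally, unless the observed features are independent of the clean ones, we list all candidates of posterior probability above $b$ in time $N^{O(1+\log(1/b))}$ times a polynomial.
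\end{abstract}

\section{Introduction}

Applications built on graph databases must cope with missing edges, spurious edges and wrong values. Probabilistic data cleaning treats these defects as the outcome of a random process. A prior describes the plausible clean databases, a noisy observer describes how they get corrupted, and the task is to find the clean database of largest posterior probability. This view was formalized for relational data by De Sa et al.~\cite{desa} and for data-graphs by Abriola, Cifuentes, Mart\'inez, Pardal and Pin~\cite{source}.

The central hardness theorem of \cite[Section~4.1]{source} says that cleaning can be hard even when evaluating a candidate is easy. There is a fixed model, whose observer only deletes edges and whose prior, observer and posterior are efficiently computable, for which it is NP-complete to decide whether some candidate has posterior probability above a given bound $b$. Sections~4.2 and~4.3 of that work give the analogues for added edges and for updated labels.

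This leaves several questions open. The reduction separates positive from negative instances by a factor of two, so it does not exclude good approximations. It concerns a single observer. Its bound $b$ is exponentially small, although a user would mostly care about candidates of noticeable probability. There is also a difficulty specific to independent noise. Any fragment of the clean graph may survive such noise, so the posterior has to be computable after \emph{every} partial disclosure of the hidden data. The construction of \cite{source} does not achieve this (Remark~\ref{rem:source}).

We address these questions for \emph{memoryless} observers, which act independently on $N$ binary \emph{slots} of the data-graph. For edge noise on $n$ nodes with label set $\Sigma_e$, we have $N=|\Sigma_e|n^2$. We call a model \emph{efficient} if its prior, its observer and the denominator of Bayes' rule are computable in polynomial time. We assume that there are at least two data values, and at least two labels when labels are corrupted. Our contributions are the following.

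\begin{itemize}
\item For one-sided noise, such as deletions only or insertions only, we raise the gap from $2$ to $2^{(1-\varepsilon)N}$. One efficient prior works for all positive rates and all $0<\varepsilon<1$: it is NP-hard to distinguish an optimum above $2^{-N^\varepsilon}$ from one below $2^{-(1-\varepsilon)N}$, although every posterior marginal is easy (Theorem~\ref{thm:onesided}). No gap can exceed $2^N$. Finding the most likely data-graph in this model is $\mathrm{FP}^{\mathrm{NP}}$-complete. The theorem covers the Subset, Superset, Update and Node-Update settings.

\item We determine which memoryless observers admit an NP-complete efficient model. The two noiseless observers make cleaning trivial. All the others admit such a model, with a common prior and a gap of $2^{N/150}$ (Theorem~\ref{thm:all}).

\item We find a tractable case with no bound on the number of errors. In every efficient model with a memoryless observer whose output depends on the clean slots, the problem is polynomial for each fixed $b>0$ and subexponential for $b\ge 2^{-N^{o(1)}}$ (Theorem~\ref{thm:algorithm}). For these observers the bound $2^{-N^\varepsilon}$ above is therefore also essentially the best possible, unless NP has subexponential algorithms.
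\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:definitions} fixes the model. Section~\ref{sec:cleaning} develops a common construction, derives the two hardness theorems from it, and then gives the algorithm. Section~\ref{sec:conclusions} lists open questions. One coding lemma is proved in the Appendix.

\section{Related Work}\label{sec:related}

Finding a most probable or a cheapest repair has been studied extensively under functional dependencies~\cite{gribkoff,lkr,kl}, and repairs of data-graphs under Reg-GXPath constraints are treated in~\cite{setrepairs,preferred}. In those works hardness comes from the integrity constraints, and the normalizing constant is not required to be easy. The closest result for data-graphs remains that of~\cite{source}, whose polynomial cases for Subset and Superset models bound the number of errors by a constant.

The contrast between easy summation and hard maximization is well known for tractable probabilistic models. Maximum a posteriori inference in sum-product networks of size $m$ is NP-hard to approximate within $2^{m^\delta}$ for every $\delta<1$~\cite{conaty,mei}. For determinantal point processes on $N$ items, Ohsaka~\cite{ohsaka} obtains the factor $2^{\beta N}$ with $\beta=10^{-10^{13}}$, building on~\cite{civril}. Broadrick et al.~\cite{broadrick} study the class of all functions with polynomial-time marginals and show that, unless $\mathrm{FP}=\#\mathrm{P}$, it goes beyond the known circuit representations. For distributions in this general sense, Theorem~\ref{thm:onesided} gives the optimal constant in the exponent, which to our knowledge is new. It makes no claim about the particular representations just mentioned.

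Several of our ingredients are borrowed. The idea of rewarding satisfying assignments by a perturbation of total mass zero comes from~\cite{source}. Encoding an NP witness so that a fragment of it reveals the whole goes back to~\cite{gal,kumar}. Our code is a standard concatenation of Reed--Solomon and Hadamard-type codes, as in~\cite{stv}, decoded with the algorithm of~\cite{gs}. The expansion that we truncate is the Hoeffding decomposition~\cite{hoeffding}. Our algorithm follows a pattern from population recovery~\cite{drwy,wy}, where candidates are extended one coordinate at a time and marginals of logarithmic order play a central role. There the input consists of noisy samples, whereas we have one observation and exact normalizing constants.

\section{Definitions}\label{sec:definitions}

We use the framework of \cite{source}. Let $\Sigma_e$ be a finite non-empty set of edge labels, and let $\Sigma_n$ be a countable set of data values containing two distinct values $\mathsf c_0,\mathsf c_1$. A \textbf{data-graph} $G=(V,L,D)$ consists of a finite set $V\subseteq\mathbb N$, a set of labels $L(v,v')\subseteq\Sigma_e$ for each ordered pair of nodes, and a value $D(v)\in\Sigma_n$ for each node. We write $[n]=\{1,\dots,n\}$, and logarithms are in base $2$.

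An \textbf{epistemic model} (EMDG) is a pair $(\I,\R)$. The \textbf{prior} $\I$ is a probability distribution on data-graphs, and the \textbf{observer} $\R$ assigns to each clean data-graph $G$ a distribution $\R(G)$ on observed ones. An EMDG together with an observation $G'$ is a \textbf{probabilistic unclean data-graph} (PUDG). The \textbf{evidence}, the \textbf{posterior} and the \textbf{optimum} are
\[
Z(G')=\sum_H \I(H)\,\R(H)(G'),\quad
\B(G')(G)=\frac{\I(G)\,\R(G)(G')}{Z(G')},\quad
\opt(G')=\max_G\B(G')(G).
\]

\begin{definition}
An EMDG is \textbf{efficient} if $\I(G)$, $\R(G)(G')$ and $Z(G')$ are rational numbers that can be computed exactly in polynomial time.
\end{definition}

In an efficient model $\B(G')(G)$ is computable in polynomial time. Conversely, $Z(G')$ can be recovered from $\I$, $\R$ and $\B$ as soon as one candidate of positive posterior probability is known. In an efficient model, observations with $Z(G')=0$ are recognized in polynomial time, and we disregard them from now on.

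\begin{definition}
We consider three kinds of \textbf{slots}, each holding one bit.
\begin{itemize}
\item \textbf{Edge slots} are the triples $(v,\mathsf e,v')\in V\times\Sigma_e\times V$. The bit is $1$ if $\mathsf e\in L(v,v')$.
\item \textbf{Label slots} require two distinct labels $\mathsf e_0,\mathsf e_1\in\Sigma_e$. They are the pairs $(v,v')$ such that $L(v,v')$ contains exactly one of these labels. The bit says which.
\item \textbf{Value slots} are the nodes with value $\mathsf c_0$ or $\mathsf c_1$. The bit says which.
\end{itemize}
Once a kind is fixed, the \textbf{frame} $F$ of $G$ is the set of data-graphs obtained from $G$ by resetting these bits. All of them have the same $N$ slots, which we order lexicographically. We write $G=(F,x)$ with $x\in\{0,1\}^N$.
\end{definition}

\begin{definition}
Let $p,p'\in[0,1]$ be rational, and put $K(0|1)=p$, $K(1|1)=1-p$, $K(1|0)=p'$ and $K(0|0)=1-p'$. The \textbf{memoryless observer} with rates $(p,p')$ preserves the frame and satisfies
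\[
\R(F,x)(F,y)=\prod_{j=1}^N K(y_j|x_j).
\]
It is \textbf{noiseless} if $(p,p')\in\{(0,0),(1,1)\}$, and \textbf{noisy} otherwise. It is \textbf{one-sided} if exactly one of $p,p'$ is zero, and \textbf{blind} if $p+p'=1$.
\end{definition}

\begin{example}
On edge slots, $p'=0$ deletes each edge independently with probability $p$. This gives a Subset EMDG without node deletions. It is the observer of \cite[Example~8]{source}, and $p=1/2$ is the one used in the hardness proof there. Taking $p=0$ instead gives a Superset EMDG without node additions. Label slots give Update EMDGs that only change edge labels, and value slots give Node-Update EMDGs.
\end{example}

\section{Data cleaning}\label{sec:cleaning}

For a fixed EMDG we study the two problems of \cite{source}.

\begin{center}
\fbox{\begin{minipage}{0.85\textwidth}
\textsc{Problem}: \textsc{Data cleaning}

\textsc{Input}: An observation $G'$.

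\textsc{Output}: A data-graph $G$ with $\B(G')(G)=\opt(G')$.

\medskip
\textsc{Problem}: \textsc{Data cleaning lower bound}

\textsc{Input}: An observation $G'$ and a rational $b\in[0,1]$.

\textsc{Output}: Whether $\opt(G')>b$.
\end{minipage}}
\end{center}

Under a memoryless observer all candidates lie in the frame of $G'$, so
\begin{equation}\label{eq:trivial}
2^{-N}\le\opt(G')\le 1 .
\end{equation}
If the model is also efficient, the decision problem is in NP, since we can guess the $N$ bits. The functional problem is then in $\mathrm{FP}^{\mathrm{NP}}$: posterior values are rationals of polynomial length, so binary search isolates the optimum, and prefix search finds a candidate that attains it.

\begin{remark}\label{rem:source}
The hardness proof in the arXiv version of \cite[Section~4.1]{source} shows why efficiency is delicate. Its clean graphs encode a 3-CNF formula $\phi$ on $n$ variables, an assignment $v$, and an extra edge labelled $e_1$ or $e_2$. Their weights are proportional to $1+\phi(v)$ and $1-\phi(v)$, respectively. If the extra edge is deleted, the terms $\pm\phi(v)$ cancel in the evidence. But the observer may also keep exactly the edges of $\phi$ and the edge $e_1$. The posterior of $v$ is then $(1+\phi(v))/(2^n+\#\phi)$, where $\#\phi$ counts the satisfying assignments, and this is $\#$P-hard to compute. The theorem of \cite{source} is still true, because one can use an observer that always erases exactly the assignment and the extra edge. That observer, however, is not memoryless.
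\end{remark}

\subsection{Hiding assignments in a prior}\label{sec:hiding}

Our priors add one signed perturbation to a base distribution for each satisfying assignment of a formula. The evidence is then a sum with exponentially many terms. We arrange that a term vanishes unless the observation reveals the corresponding assignment. The surviving terms can then be found by decoding and added up one by one.

\paragraph{Formulas and frames.}
A string $u\in\{0,1\}^s$ denotes a Boolean formula whose variables are among the first $s$, under an encoding that allows padding to any greater length. Let $\Sat(u)\subseteq\{0,1\}^s$ be its set of satisfying assignments, which is empty if $u$ is malformed.

For $f\in\{0,1\}^n$ with $n\ge1$ we define a frame $F_f$ on the nodes $[n]$. For edge slots and label slots, node $i$ has value $\mathsf c_{f_i}$. For label slots, moreover, every pair of nodes carries a single label, $\mathsf e_0$ or $\mathsf e_1$. For value slots, every node is a slot, and the only edges are loops with a fixed label at the nodes $i$ with $f_i=1$. The number $N(n)$ of slots is $|\Sigma_e|n^2$, $n^2$ or $n$, respectively. For $n>|u|\ge1$ let $F_{u,n}=F_f$, where $f=u10^{n-|u|-1}$.

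Given distributions $\mu_{u,N}$ on $\{0,1\}^N$, we define a prior by
\begin{equation}\label{eq:prior}
\I(F_{u,n},x)=4^{-n}\mu_{u,N(n)}(x).
\end{equation}
On the remaining frames $F_f$, and whenever a construction below does not fit in $N$ slots, we use the point mass at $0^N$ in place of $\mu_{u,N}$. All other frames have probability zero. The total mass is $\sum_{n\ge1}2^n4^{-n}=1$. Computations on these exceptional frames are immediate, and we omit them.

\begin{observation}\label{obs:constant}
Suppose that all strings in the support of $\mu_{u,N}$ have the same number of ones, where $N=N(n)$. For every noisy memoryless observer there is a bit $\sigma$, depending only on the observer, such that the posterior of the slots given $(F_{u,n},\sigma^N)$ is $\mu_{u,N}$.
\end{observation}

\begin{proof}
The products $p(1-p')$ and $p'(1-p)$ both vanish only for noiseless observers. Hence some $\sigma$ has $K(\sigma|0)K(\sigma|1)>0$. The probability of observing $\sigma^N$ is then positive and constant on the support.
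\end{proof}

\paragraph{The code.}
We need to decode from a slight advantage over random guessing.

\begin{lemma}\label{lem:code}
Let $s\ge1$, let $q\ge3$ be a power of $3$, and let $\Gamma$ be an alphabet of size $q$. Let $Q$ be the least power of $3$ above $16sq^9$, and put $k=Q^3$. There is an injective map $C:\{0,1\}^s\to\Gamma^k$, computable in time $\mathrm{poly}(s,q)$, with the following property. Given $A_1,\dots,A_k\subseteq\Gamma$, one can list in time $\mathrm{poly}(s,q)$ all $w$ such that
\begin{equation}\label{eq:decode}
\bigl|\{i: C(w)_i\in A_i\}\bigr|-\sum_{i=1}^k\frac{|A_i|}{q}\ \ge\ \frac{k}{q^2}.
\end{equation}
\end{lemma}

The proof is in the Appendix. Note that $q$ divides $k$ and that $k\ge s^3$.

\paragraph{The perturbations.}
We work on $k$ blocks of $\ell$ bits each. Suppose that every symbol $a\in\Gamma$ comes with two probability distributions $\nu_a$ and $\tau_a$ on $\{0,1\}^\ell$, and fix an integer $0\le d<k$. For $w$ with $C(w)=(a_1,\dots,a_k)$ and for $S\subseteq[k]$, define a function of the blocks $x=(x^1,\dots,x^k)$ by
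\[
T_{w,S}(x)=\prod_{i\in S}\bigl(\nu_{a_i}(x^i)-\tau_{a_i}(x^i)\bigr)\prod_{i\notin S}\tau_{a_i}(x^i).
\]
The sum of these functions over all $S$ is the distribution $\Pi_w(x)=\prod_i\nu_{a_i}(x^i)$. We split it as
\[
\Pi_w=\Lambda_w+\Delta_w,\qquad \Lambda_w=\sum_{|S|\le d}T_{w,S},\qquad \Delta_w=\sum_{|S|>d}T_{w,S}.
\]
Suppose further that a probability distribution $\mu_0$ and a rational $\gamma>0$ satisfy
\begin{equation}\label{eq:dominate}
2^{s+1}\gamma\,|\Lambda_w(x)|\le\mu_0(x)\qquad\text{for all $w$ and $x$.}
\end{equation}
Let $\gamma_w=2^{-s}\gamma\,(1+\operatorname{val}(w))$, where $\operatorname{val}(w)$ is the integer with binary expansion $w$. These weights are distinct multiples of $2^{-s}\gamma$ in the interval $[2^{-s}\gamma,\gamma]$. For $u\in\{0,1\}^s$ we set
\begin{equation}\label{eq:mu}
\mu_u=\mu_0+\sum_{w\in\Sat(u)}\gamma_w\Delta_w .
\end{equation}
If $k\ell\le N$, then $\mu_{u,N}$ is $\mu_u$ on the first $k\ell$ slots, with the other slots equal to $0$. Below we write $\ip{\mu}{g}=\sum_x\mu(x)g(x)$.

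\begin{lemma}\label{lem:plant}
Assume \eqref{eq:dominate}.
\begin{enumerate}
\item[(a)] The function $\mu_u$ is a probability distribution, and pointwise
\[
\tfrac12\mu_0\ \le\ \mu_u-\sum_{w\in\Sat(u)}\gamma_w\Pi_w\ \le\ \tfrac32\mu_0 .
\]
\item[(b)] Let $g(x)=\prod_ig_i(x^i)$, and let $A_1,\dots,A_k\subseteq\Gamma$ be such that every $w$ with $\ip{\Delta_w}{g}\ne0$ satisfies \eqref{eq:decode}. Then $\ip{\mu_u}{g}$ can be computed in polynomial time from $u$, $d$, $\gamma$, the sets $A_i$, and the numbers $\ip{\mu_0}{g}$, $\ip{\nu_a}{g_i}$ and $\ip{\tau_a}{g_i}$, given as rationals.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The middle expression equals $\mu_0-\sum_{w\in\Sat(u)}\gamma_w\Lambda_w$. The sum has at most $2^s$ terms, so by \eqref{eq:dominate} its absolute value is at most $\mu_0/2$. This gives both inequalities, and also $\mu_u\ge0$. Each $\nu_a-\tau_a$ has total mass zero, and hence so does $T_{w,S}$ for $S\neq\emptyset$. Thus every $\Delta_w$ has mass zero and $\mu_u$ has mass one.

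(b) We have
\begin{equation}\label{eq:test}
\ip{\Delta_w}{g}=\sum_{|S|>d}\ \prod_{i\in S}\ip{\nu_{a_i}-\tau_{a_i}}{g_i}\prod_{i\notin S}\ip{\tau_{a_i}}{g_i}.
\end{equation}
This is the sum of the coefficients of degree greater than $d$ in the univariate polynomial $\prod_i\bigl(\ip{\tau_{a_i}}{g_i}+X\ip{\nu_{a_i}-\tau_{a_i}}{g_i}\bigr)$, so it is computable in polynomial time for any given $w$. We list the strings satisfying \eqref{eq:decode} by Lemma~\ref{lem:code}, keep those in $\Sat(u)$, and add their contributions $\gamma_w\ip{\Delta_w}{g}$ to $\ip{\mu_0}{g}$. By hypothesis, all omitted contributions are zero.
\end{proof}

\subsection{Data cleaning in PUDGs with one-sided noise}

We can now prove the main result.

\begin{theorem}\label{thm:onesided}
For each kind of slots there is a fixed prior $\I_1$ such that the following holds for every one-sided memoryless observer $\R$.
\begin{enumerate}
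\item[(i)] The EMDG $(\I_1,\R)$ is efficient. Moreover, given an observation and any partial assignment of bits to its slots, the posterior probability of that partial assignment is computable in polynomial time.
\item[(ii)] For every $0<\varepsilon<1$ it is NP-hard to distinguish
\[
\opt(G')>2^{-N^\varepsilon}\qquad\text{from}\qquad \opt(G')<2^{-(1-\varepsilon)N},
\]
where $N$ is the number of slots of $G'$. In particular, \textsc{Data cleaning lower bound} is NP-complete.
\item[(iii)] \textsc{Data cleaning} is $\mathrm{FP}^{\mathrm{NP}}$-complete under metric reductions.
\end{enumerate}
\end{theorem}

\begin{proof}
The idea is to let each symbol freeze a small part of its block. This costs little entropy, but fixing any single bit of a block then rules out a symbol. A partial assignment that touches few blocks does not see $\Delta_w$ at all, and one that touches many blocks rules out enough symbols to decode.

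\emph{Construction.} Let $s=|u|$, let $q$ be the least power of $3$ with $q\ge\max(s,3)$, and let $\Gamma=\mathbb Z_q$. Take $k$ from Lemma~\ref{lem:code} and put $d=k/q$. Let $t$ be the largest even integer with $kqt\le N$. The construction fits if $t\ge2$. A block consists of $q$ \emph{cells} of $t$ bits each, indexed by $\mathbb Z_q$.

Let $W_a$ be the set of blocks in which cell $a$ is $0^t$, cell $a+1$ is $1^t$, and every other cell has exactly $t/2$ ones. These sets are disjoint, they have size $M=\binom{t}{t/2}^{q-2}$, and all their members have $qt/2$ ones. Let $\tau_a$ be uniform on $W_a$. Let $\nu_a$ be the point mass at the member of $W_a$ whose other cells all equal $1^{t/2}0^{t/2}$. Then $\Pi_w$ is the point mass at a string $z_w$, from which $C(w)$ can be read.

Put $\nu=\frac1q\sum_a\nu_a$ and $\tau=\frac1q\sum_a\tau_a$. For $S\subseteq[k]$, let $P_S$ be the product distribution that uses $\nu$ on the blocks in $S$ and $\tau$ on the others. Let $\mu_0$ be the average of the $P_S$ with $|S|\le d$.

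Since $|\nu_a-\tau_a|\le q(\nu+\tau)$ and $\tau_a\le q\tau$, we have $|T_{w,S}|\le q^k\sum_{S'\subseteq S}P_{S'}$. Therefore
\[
|\Lambda_w|\le 2^kq^k\sum_{|S'|\le d}P_{S'}\le(4q)^k\mu_0,
\]
and \eqref{eq:dominate} holds with $\gamma=2^{-s-1}(4q)^{-k}$. We define $\I_1$ by \eqref{eq:mu} and \eqref{eq:prior}. It depends neither on $\R$ nor on $\varepsilon$. Every string in the support of $\mu_{u,N}$ has $h=kqt/2$ ones.

\emph{Proof of (i).} We first compute the probability under $\mu_{u,N}$ of a partial assignment $\rho$. It is zero if $\rho$ sets a slot outside the blocks to $1$. Otherwise it equals $\ip{\mu_u}{g}$, where $g_i$ is the indicator of agreeing with $\rho$ on block $i$.

The number $\ip{\nu_a}{g_i}$ is found by inspection. The number $\ip{\tau_a}{g_i}$ is a product over the cells. Cells $a$ and $a+1$ contribute $0$ or $1$, and any other cell in which $\rho$ fixes $j_0$ zeros and $j_1$ ones contributes $\binom{t-j_0-j_1}{t/2-j_1}/\binom{t}{t/2}$. To obtain $\ip{\mu_0}{g}$, we add the coefficients of degree at most $d$ in $\prod_i(\ip{\tau}{g_i}+X\ip{\nu}{g_i})$ and divide by $\sum_{j\le d}\binom kj$.

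It remains to supply the sets $A_i$. Let $J$ be the set of blocks in which $\rho$ fixes some bit. For $i\in J$ take the first such bit, say in cell $c$. Put $c_i=c$ if the bit is $1$, and $c_i=c-1$ if it is $0$. No member of $W_{c_i}$ agrees with $\rho$ on block $i$, so
\[
\ip{\nu_{c_i}}{g_i}=\ip{\tau_{c_i}}{g_i}=0\qquad(i\in J).
\]
For $i\notin J$ we have $g_i\equiv1$, so $\ip{\nu_a-\tau_a}{g_i}=0$ for all $a$. Set $A_i=\Gamma\setminus\{c_i\}$ for $i\in J$, and $A_i=\emptyset$ otherwise.

If the term of some $S$ in \eqref{eq:test} is non-zero, then $S\subseteq J$, and $a_i\ne c_i$ for every $i\in J$. Thus $|J|>d$, and the left side of \eqref{eq:decode} equals
\[
|J|-|J|\,\frac{q-1}{q}=\frac{|J|}{q}>\frac{k}{q^2}.
\]
Lemma~\ref{lem:plant}(b) now gives the probability of $\rho$ in time polynomial in $n$. When $\rho$ is a full assignment, this computes $\I_1$.

Now let $(F_{u,n},y)$ be an observation in which $y$ has $r$ ones. For $x$ in the support of $\mu_{u,N}$, the probability of observing $y$ is
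\[
\begin{cases}
(1-p)^{r}p^{\,h-r}\ \text{ if } x\ge y,\ \text{ and $0$ otherwise,}&\text{when }p'=0,\\
(p')^{\,r-h}(1-p')^{N-r}\ \text{ if } x\le y,\ \text{ and $0$ otherwise,}&\text{when }p=0,
\end{cases}
\]
where the order is coordinatewise and $0^0=1$. Each of the conditions $x\ge y$ and $x\le y$ is a partial assignment, and the numerical factor does not depend on $x$. So the evidence is an explicit multiple of the probability of a partial assignment, and the posterior is $\mu_{u,N}$ conditioned on that partial assignment. The conjunction of two partial assignments is either contradictory or again a partial assignment, which proves (i).

\emph{Proof of (ii).} We reduce from satisfiability, padding $u$ so that $s$ exceeds a suitable constant depending on $\varepsilon$. Let $n=s^{\lceil32/\varepsilon\rceil}$ and $N=N(n)\ge n$. The reduction outputs $G'=(F_{u,n},\sigma^N)$, with $\sigma$ as in Observation~\ref{obs:constant}. Thus $\opt(G')=\max_x\mu_u(x)$. Note that $q=O(s)$ and $k=O(s^{30})$.

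If $u$ is satisfiable, Lemma~\ref{lem:plant}(a) gives $\opt(G')\ge2^{-s}\gamma$. Since
\[
\log(2^s/\gamma)=2s+1+k\log(4q)=O(s^{31})\qquad\text{and}\qquad N^\varepsilon\ge s^{32},
\]
we get $\opt(G')\ge 2^{-s}\gamma>2^{-N^\varepsilon}$ for large $s$.

If $u$ is unsatisfiable, then $\mu_u=\mu_0$. As $\tau\le1/M$ and $\nu\le1$, we have $\mu_0\le M^{-(k-d)}$. From $\binom{t}{t/2}\ge2^t/(t+1)$ we obtain
\[
(k-d)\log M\ \ge\ \Bigl(1-\frac1q\Bigr)\Bigl(1-\frac2q\Bigr)\Bigl(1-\frac{\log(t+1)}{t}\Bigr)\,kqt .
\]
Here $kqt>N-2kq$ and $kq=O(s^{31})=o(N)$. So $q$ and $t$ tend to infinity with $s$, and the right side is $(1-o(1))N$. Hence $\max_x\mu_0(x)<2^{-(1-\varepsilon)N}$ for large $s$. NP-completeness follows by taking $\varepsilon=1/2$ and $b=2^{-\lceil\sqrt N\rceil}$.

\emph{Proof of (iii).} Krentel~\cite{krentel} showed that computing the lexicographically last satisfying assignment of a formula, or reporting that there is none, is $\mathrm{FP}^{\mathrm{NP}}$-complete under metric reductions, that is, one query with polynomial-time pre- and post-processing. Apply the reduction above with $\varepsilon=1/2$. For large $s$,
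\[
\tfrac32\max_x\mu_0(x)<\tfrac32\,2^{-N/2}<2^{-\sqrt N}<2^{-s}\gamma .
\]
Let $w^*$ be the last element of $\Sat(u)$, if there is one. The strings $z_w$ are distinct, so Lemma~\ref{lem:plant}(a) gives $\mu_u(z_{w^*})\ge\gamma_{w^*}$, while every other $x$ has
\[
\mu_u(x)\le\gamma_{w^*}-2^{-s}\gamma+\tfrac32\mu_0(x)<\gamma_{w^*}.
\]
Thus the most likely data-graph displays $C(w^*)$, and Lemma~\ref{lem:code} with singleton sets $A_i$ recovers $w^*$. If this procedure yields no satisfying assignment, then $u$ is unsatisfiable.
\end{proof}

By \eqref{eq:trivial}, the exponent $(1-\varepsilon)N$ cannot be replaced by $N$ for any prior. For $\I_1$, the threshold for finding an approximate solution is sharp in the same sense.

\begin{corollary}
For the prior $\I_1$ and any one-sided memoryless observer, a data-graph whose posterior is within a factor $2^N$ of the optimum can be found in polynomial time. Achieving the factor $2^{(1-\varepsilon)N}$ is NP-hard for every $0<\varepsilon<1$.
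\end{corollary}

\begin{proof}
Using (i), fix the slots one at a time, always choosing the conditionally more probable bit. The result has posterior at least $2^{-N}$. For the second claim, apply (ii) with $\varepsilon/2$. On a large positive instance, an approximate solution has posterior above $2^{-N^{\varepsilon/2}-(1-\varepsilon)N}\ge2^{-(1-\varepsilon/2)N}$. No candidate reaches this value on a negative instance, and posteriors can be computed.
\end{proof}

\subsection{Data cleaning in PUDGs with arbitrary memoryless noise}

Under two-sided noise, an observed bit need not rule out any clean block. We replace exclusion by cancellation, using the fact that among any three observed bits two are equal.

\begin{theorem}\label{thm:all}
For each kind of slots there is a fixed prior $\I_2$ such that $(\I_2,\R)$ is efficient for every memoryless observer $\R$. If $\R$ is noisy, then:
\begin{enumerate}
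\item[(i)] given $G'$ and $b$, it is NP-hard to distinguish $\opt(G')>2^{N/150}\,b$ from $\opt(G')=b$;
\item[(ii)] for every $0<\varepsilon<1$, \textsc{Data cleaning lower bound} is NP-complete, and remains NP-hard on inputs with $b\ge2^{-N^\varepsilon}$.
\end{enumerate}
If $\R$ is noiseless, every observation has a single candidate, whatever the prior.
\end{theorem}

\begin{proof}
The last claim holds because a noiseless observer acts as a bijection on each frame.

\emph{Construction.} Let $\Gamma=\mathbb Z_3^3$, so that $q=27$. Take $k$ from Lemma~\ref{lem:code} and put $d=k/3$. A block consists of three triples of bits, and the construction fits if $9k\le N$. Index the positions of a triple by $\mathbb Z_3$, and let $\delta_j$ be the point mass at the triple whose only $1$ is in position $j$. For $a=(j_1,j_2,j_3)$ define
\[
\tau_a=\bigotimes_{l=1}^3\frac{\delta_{j_l+1}+\delta_{j_l+2}}2,\qquad
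\psi_a=\bigotimes_{l=1}^3\frac{\delta_{j_l+1}-\delta_{j_l+2}}2,\qquad
\nu_a=\tau_a+\psi_a .
\]
Thus $\tau_a$ is uniform on eight blocks, $|\psi_a|=\tau_a$, and $\nu_a$ is uniform on four blocks. Let $\mu_0$ be uniform on the $27^k$ strings that have exactly one $1$ in each triple.

Every $T_{w,S}$ vanishes outside the support of $\mu_0$ and satisfies $|T_{w,S}|\le8^{-k}$. Also,
\[
\sum_{j\le k/3}\binom kj\le2^{k/3}\sum_{j=0}^k\binom kj2^{-j}=\bigl(2^{1/3}\cdot\tfrac32\bigr)^k\le\bigl(\tfrac{19}{10}\bigr)^k .
\]
So $|\Lambda_w|\le(19/80)^k$, and \eqref{eq:dominate} holds with $\gamma=2^{-s-1}(80/19)^k27^{-k}$. We define $\I_2$ by \eqref{eq:mu} and \eqref{eq:prior}. Every string in the support of $\mu_{u,N}$ has $3k$ ones.

\emph{Efficiency.} Given an observation $(F_{u,n},y)$, let $g_i(x^i)$ be the probability that the block $x^i$ is observed as $y^i$. The evidence is $4^{-n}\ip{\mu_u}{g}$ times the product of $K(y_j|0)$ over the slots outside the blocks. Blocks have constant size and $\mu_0$ is a product distribution, so all the numbers required by Lemma~\ref{lem:plant}(b) are easy to compute.

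Let $A_i=\{a:\ip{\psi_a}{g_i}\ne0\}$. The number $\ip{\psi_a}{g_i}$ is a product over the three triples. If a triple is observed as $(\eta_0,\eta_1,\eta_2)$ and the corresponding coordinate of $a$ is $j$, its factor is
\[
\tfrac12K(\eta_j|0)\,\bigl(K(\eta_{j+1}|1)K(\eta_{j+2}|0)-K(\eta_{j+1}|0)K(\eta_{j+2}|1)\bigr).
\]
This vanishes when $\eta_{j+1}=\eta_{j+2}$, which happens for at least one $j\in\mathbb Z_3$. Hence $|A_i|\le8$.

If $\ip{\Delta_w}{g}\ne0$, then by \eqref{eq:test} more than $k/3$ indices $i$ have $a_i\in A_i$. The left side of \eqref{eq:decode} then exceeds $k/3-8k/27=k/27\ge k/q^2$. So Lemma~\ref{lem:plant}(b) computes the evidence in polynomial time. The case $p=p'=0$ of this computation evaluates the prior itself.

\emph{Hardness.} Let $\R$ be noisy, and let $n>s$ satisfy $N=N(n)\ge9k$. Take $G'=(F_{u,n},\sigma^N)$ as in Observation~\ref{obs:constant}, and $b=27^{-k}$. If $u$ is unsatisfiable, then $\opt(G')=b$. If $w\in\Sat(u)$, then $\Pi_w$ takes the value $4^{-k}$, and Lemma~\ref{lem:plant}(a) gives
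\[
\opt(G')\ \ge\ 2^{-s}\gamma\,4^{-k}=2^{-2s-1}(20/19)^k\,b\ >\ 2^{0.07k}\,b
\]
for large $s$, because $\log(20/19)>0.073$ and $k\ge s^3$.

For (i), choose the least $n$ with $N(n)\ge9k$. For large $s$ we have $n>s$, since $|\Sigma_e|n^2\ge9s^3$. We also have $N\le10k$, since $N(n)/N(n-1)\to1$. Then $0.07k\ge N/150$.

For (ii), choose $n=s^{\lceil4/\varepsilon\rceil}$. As $k=O(s^3)$, for large $s$ we have both $N\ge9k$ and $b\ge2^{-N^\varepsilon}$.
\end{proof}

\begin{remark}
The authors of \cite{source} also ask that the whole posterior can be listed in time polynomial in the input and the output. The models of both theorems meet this requirement. For $\I_1$, we search the tree of prefixes and use Theorem~\ref{thm:onesided}(i) to prune those of probability zero. For $\I_2$, the distributions $\mu_u$ and $\mu_0$ have the same support, so the support of a posterior is a product of explicit sets, one for each triple.
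\end{remark}

\subsection{Data cleaning with a large probability bound}

The bounds $b$ in the previous reductions are as large as $2^{-N^\varepsilon}$. We now show that, for observers that are not blind, efficiency alone makes much larger bounds easy.

\begin{theorem}\label{thm:algorithm}
Let $(\I,\R)$ be an efficient EMDG whose observer is memoryless and not blind. Given an observation $G'$ with $N\ge2$ slots and a rational $b\in(0,1]$, all data-graphs $G$ with $\B(G')(G)>b$ can be listed in time $N^{O(1+\log(1/b))}$ times a polynomial in the input size.
\end{theorem}

\begin{proof}
Write $G'=(F,y)$, and let $\Pr$ denote the posterior distribution of the clean string $x$. We first compute its marginal on a small set $S\subseteq[N]$. For $z,z'\in\{0,1\}^S$ put
\[
K_S(z'|z)=\prod_{j\in S}K(z'_j|z_j),\qquad
\omega(z)=\sum_{x:\,x_S=z}\I(F,x)\prod_{j\notin S}K(y_j|x_j).
\]
Let $y[z']$ be $y$ with its bits on $S$ replaced by $z'$. Then
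\[
Z(F,y[z'])=\sum_zK_S(z'|z)\,\omega(z),\qquad
\Pr[x_S=z]=\frac{K_S(y_S|z)\,\omega(z)}{Z(G')}.
\]
The matrix $K_S$ is a tensor power of a matrix of determinant $1-p-p'\ne0$, so it is invertible. Thus $2^{|S|}$ evaluations of $Z$ determine $\omega$ and the marginal on $S$, in time $2^{O(|S|)}$ times a polynomial.

Let $m=\lfloor\log(1/b)\rfloor+1$, so that $2^mb>1$. Call $z\in\{0,1\}^j$ \emph{plausible} if $\Pr[x_S=z_S]>b$ for every $S\subseteq[j]$ with $|S|\le m$. This can be tested in time $N^{O(m)}$ times a polynomial. Prefixes of plausible strings are plausible, and so is every string of posterior greater than $b$.

The plausible strings of length $j$ cannot realize all $2^m$ patterns on a set of $m$ coordinates, since that would give $2^m$ disjoint events of probability greater than $b$. By the Sauer--Shelah lemma~\cite{sauer,shelah}, a subset of $\{0,1\}^j$ with this property has at most $\sum_{i<m}\binom ji\le(N+1)^{m-1}$ elements. We generate the plausible strings for $j=1,\dots,N$ in turn, by testing both extensions of each string from the previous stage. Finally we evaluate the posterior on those of length $N$.
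\end{proof}

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:algorithm}:
\begin{enumerate}
\item[(i)] \textsc{Data cleaning lower bound} is in P for every fixed $b>0$;
\item[(ii)] \textsc{Data cleaning} is solvable in time $N^{O(1+\log(1/\opt(G')))}$ times a polynomial;
\item[(iii)] if $\kappa(N)=N^{o(1)}$, then \textsc{Data cleaning lower bound} restricted to $b\ge2^{-\kappa(N)}$ is not NP-hard, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{n^{o(1)}})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Item (i) is immediate. For (ii), run the algorithm with $b=1/2,1/4,\dots$ until the list is non-empty, and return its best element. For (iii), the running time is $2^{N^{o(1)}}$ times a polynomial, and $N$ is at most polynomial in the input size.
\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}

We have measured how much an efficiently computable posterior helps in cleaning a data-graph under independent noise. For approximation it can be of almost no help: under one-sided noise, the exponent of the trivial factor $2^N$ is optimal even when all marginals are available. For finding candidates of noticeable probability it helps a great deal, provided that the evidence is computable and the observer is not blind. For the noisy observers of this kind, NP-hardness appears at $b=2^{-N^\varepsilon}$ for every $0<\varepsilon<1$, and it does not appear at $b=2^{-N^{o(1)}}$ unless NP has subexponential algorithms.

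Several questions remain. For two-sided noise we do not know the best constant in the exponent of the gap, which lies between $1/150$ and $1$. We do not know whether the running time in Theorem~\ref{thm:algorithm} can be made polynomial in $N$ and $1/b$. Finally, like the prior of \cite{source}, ours are designed for the reduction. They store the formula in the part of the graph that the observer preserves, they use the order of the nodes, and their hard observations are unlikely ones. It would be interesting to find the corresponding thresholds for isomorphism-invariant priors, and for observations drawn from the model itself.

\section{Appendix}

We use the following theorem of Guruswami and Sudan~\cite{gs}. Let $\FF$ be a finite field, let $Y\subseteq\FF^2$ be a set of points, possibly sharing first coordinates, and let $s,r$ be positive integers with $r>\sqrt{s|Y|}$. Then all polynomials of degree at most $s$ whose graph contains at least $r$ points of $Y$ can be listed deterministically in time polynomial in $|Y|$ and $|\FF|$.

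\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $\FF$ be the field with $Q$ elements, which can be constructed in time $\mathrm{poly}(Q)$. Identify $\Gamma$ with a vector space over $\FF_3$, and fix a surjective $\FF_3$-linear map $\pi:\FF\to\Gamma$. For $w\in\{0,1\}^s$ let $h_w(X)=\sum_{j=1}^sw_jX^{j-1}$. We index the $k=Q^3$ positions by triples $(\alpha,\beta,\beta')\in\FF^3$ and define
\[
C(w)_{(\alpha,\beta,\beta')}=\pi\bigl(\beta\,h_w(\alpha)+\beta'\bigr).
\]

Let $v\ne v'$ be elements of $\FF$, and let $(\beta,\beta')$ be uniform. Then $(\beta v+\beta',\beta v'+\beta')$ is uniform on $\FF^2$, so its two images under $\pi$ are independent and uniform on $\Gamma$. Since $s<Q$, distinct polynomials $h_w$ differ at some $\alpha$, and it follows that $C$ is injective.

Given the sets $A_{(\alpha,\beta,\beta')}$, we compute for all $\alpha,v\in\FF$ the score
\[
\theta(\alpha,v)=\E_{\beta,\beta'}\Bigl[\one\bigl[\pi(\beta v+\beta')\in A_{(\alpha,\beta,\beta')}\bigr]-\frac{|A_{(\alpha,\beta,\beta')}|}{q}\Bigr],
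\]
and we let $Y=\{(\alpha,v):\theta(\alpha,v)\ge1/(2q^2)\}$.

We first bound $|Y|$. Equip the real functions on $\FF^2\times\Gamma$ with the inner product that averages over $(\beta,\beta')$ and sums over $a\in\Gamma$. The functions
\[
\varphi_v(\beta,\beta',a)=\one[\pi(\beta v+\beta')=a]-1/q
\]
are pairwise orthogonal, by the independence just noted, and each has squared norm $1-1/q\le1$. For a fixed $\alpha$, the function $\one[a\in A_{(\alpha,\beta,\beta')}]$ has squared norm at most $q$, and its inner product with $\varphi_v$ is $\theta(\alpha,v)$. Bessel's inequality gives $\sum_v\theta(\alpha,v)^2\le q$. Hence at most $4q^5$ points of $Y$ have first coordinate $\alpha$, and $|Y|\le4q^5Q$.

Now suppose that $w$ satisfies \eqref{eq:decode}. After division by $k$, this says that $\E_\alpha\,\theta(\alpha,h_w(\alpha))\ge1/q^2$. Since $\theta\le1$, at least a fraction $1/(2q^2)$ of the elements $\alpha$ have $(\alpha,h_w(\alpha))\in Y$. So the graph of $h_w$ contains at least $r=\lceil Q/(2q^2)\rceil$ points of $Y$. The choice $Q>16sq^9$ gives
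\[
r^2\ge\frac{Q^2}{4q^4}>4sq^5Q\ge s|Y|,
\]
so the Guruswami--Sudan algorithm lists $h_w$. From its output we keep the polynomials of the form $h_w$ for which $w$ satisfies \eqref{eq:decode}. Since $Q\le48sq^9$, every step takes time $\mathrm{poly}(s,q)$.
\end{proof}

\end{document}
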